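\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}
\newcommand{\w}{\mathbf w}
\newcommand{\cc}{\mathbf c}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exponential Bias Amplification by Free Clients\\ in Prioritized Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Prioritized Federated Learning, a server trains a model for a set of priority clients and may borrow updates from other, free, clients. The FedALIGN algorithm of Ravi and Shomorony warms up on the priority clients and then admits a free client whenever its loss is within $\epsilon$ of the priority loss. Does a small $\epsilon$ keep the model near the optimum found during the warm-up? We show that it does not. For every small $\epsilon$ we construct a mean estimation problem in which $O(\log(1/\epsilon))$ honest free clients of equal weight carry the model a constant distance from the optimum and keep it there, however long the warm-up. With $n$ free clients of total weight $P\le1$, the excess loss reaches order $\min\{P^2,2^{\Omega(n)}\epsilon\}$. The order $P^2$ is tight and is also the worst-case cost of admitting everyone. We prove that any such example needs $\Omega(\sqrt{\log(1/\epsilon)})$ free clients. The amplification is caused by renormalizing the aggregation weights. With a fixed denominator, the same selection rule loses at most $2\epsilon P/(1+P)$ for any number of clients.
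\end{abstract}

\section{Introduction}

Prioritized Federated Learning \cite{ravi} is a form of federated learning \cite{mcmahan} in which only some clients define the objective $F$. The other $n$ clients, called free clients, have objectives $F_1,\dots,F_n$ that may or may not resemble $F$. FedALIGN \cite{ravi} selects among them by loss matching. At the current model $\w$, it aggregates the update of free client $k$ if
\begin{align}\label{eq:gate}
|F_k(\w)-F(\w)|<\epsilon .
\end{align}
For smooth and strongly convex objectives, its guarantee after $T$ steps has the form
\begin{align}\label{eq:source}
\text{expected excess loss}\ \le\ O(1/T)+\rho_T .
\end{align}
The bias $\rho_T$ is proportional to a time average of the weighted misalignment of the admitted clients. It is zero when $\epsilon=0$. For $\epsilon>0$ it depends on the trajectory, and \cite{ravi} gives no bound on it in terms of $\epsilon$.

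\textbf{Warm Starts.} Loss matching cannot be expected to repair a bad initial model, since a misaligned client may happen to match the priority loss there. The experiments in \cite{ravi} first train on the priority clients alone and then use a constant threshold. We study this protocol in its most favorable form, where the warm-up brings the model arbitrarily close to the minimizer $\w^*$ of $F$. The rule \eqref{eq:gate} then only has to preserve a solution that is already in hand.

It is plausible that it does. A free client is dropped once its loss gap has moved by $2\epsilon$, which suggests that the total damage is $O(\epsilon)$. This leads to two questions. (1) After a warm start, can $\rho_T$ be replaced by a function of $\epsilon$ that tends to zero? (2) How does the answer depend on the number of free clients?

\textbf{Our Contributions.} We answer the first question negatively for mean estimation with bounded data, where every Hessian is the identity. Let $P\le1$ be the weight of the free clients relative to the priority clients. For large $n$ and small $\epsilon$, the worst-case bias after a warm start satisfies
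\begin{align}\label{eq:summary}
c\min\{P^2,\,2^{cn}\epsilon\}\ \le\ \text{bias}\ \le\ \min\{P^2/2,\ 150\,n2^n\epsilon^{1/(n+1)}\},
\end{align}
where $c>0$ is an absolute constant. The lower bound is the main result. It shows that dividing a fixed amount of free data among more clients can raise the bias exponentially. With logarithmically many clients, loss matching is within a constant factor of no selection at all in the worst case. The clients in the example have fixed datasets, are always available and follow the protocol exactly.

We also identify the cause. FedALIGN divides by the total weight of the clients admitted in the current round, so admitting one client changes the influence of all the others. If this denominator is fixed, the bias is at most $2\epsilon P/(1+P)$ for all smooth and strongly convex objectives.

\section{Problem Setting and Related Works}

The priority clients have total weight one, and $F_0:=F$ is their weighted average objective, with minimum value $F^*$. Free client $k\in\{1,\dots,n\}$ has weight $p_k>0$ and loss gap $h_k:=F_k-F$. We write $P:=\sum_{k=1}^np_k$.

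A \emph{mean estimation instance} uses the loss $\frac12\|\w-\mathbf x\|^2$ on data with $\|\mathbf x\|\le4$. The priority data have mean zero, and the data of free client $k$ have mean $\cc_k$ with $\|\cc_k\|\le1$. Hence
\begin{align}
\w^*=0,\qquad F(\w)-F^*=\tfrac12\|\w\|^2,\qquad h_k(\w)=h_k(0)-\langle\cc_k,\w\rangle .
\end{align}
Every choice with $\|\cc_k\|\le1$ and $|h_k(0)|\le1$ is realizable. For a unit vector $\mathbf e$, give one priority client the two points $\pm2\mathbf e$, and give client $k$ the two points $\cc_k\pm(4+2h_k(0)-\|\cc_k\|^2)^{1/2}\mathbf e$.

\textbf{Bias from Client Selection.} The closest work is \cite{ravi}. Its analysis builds on the FedAvg analysis of Li et al.\ \cite{li} and on the bounds of Cho et al.\ \cite{cho} for loss-based selection, which also contain a non-vanishing term. Biased limits are known for mean estimation with unequal or intermittent availability \cite{xiang,yan}, and Morishita \cite{morishita} proves an order-sharp bias floor for misspecified inclusion weights. In those examples the participation pattern is imposed from outside. In ours it is produced by \eqref{eq:gate}, and every update that is used comes from a client that passes an arbitrarily strict test.

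\textbf{Implicit Objectives.} Charles and Rush \cite{charles} show that local steps can make FedAvg non-conservative. The effect studied here is different, as it persists with one local step and vanishing learning rates. In self-paced learning, discarding examples by a loss threshold corresponds to minimizing a capped loss \cite{meng}. The potential in our proof of Theorem~\ref{thm:fixed} is an adaptation of that idea.

\textbf{Gadget Constructions.} Chains of resettable gadgets give exponential running times for $k$-means \cite{vattani} and for symmetric Hopfield networks \cite{sima}. There the objective decreases throughout a long transient. Our chain instead raises the objective, from its minimum, by an exponential multiple of the threshold. Its parts are modeled on classical devices: a piecewise linear oscillator \cite{glass}, a driven ratchet \cite{reimann} and a Schmitt trigger \cite{schmitt}. The difficulty is to build them from clients that can push only along the normal of their own admission region, and to fit arbitrarily many stages into a bounded total weight. To pass between discrete and continuous time we use the differential inclusion method \cite{benaim}, and we prove the version we need.

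\section{FedALIGN and Bias Analysis}

We first state the algorithm and a variant of it, and then give the results. All proofs are in the appendices.

\subsection{FedALIGN with a Warm Start}

In round $r$ the server broadcasts $\w_r$, and each participating client runs $E$ steps of SGD. Set $I_{k,r}=1$ if $r\ge r_0$ and $|h_k(\w_r)|<\epsilon$, and $I_{k,r}=0$ otherwise. Thus $r_0$ is the length of the warm-up. The next model is a convex combination of the local models. FedALIGN gives free client $k$ the weight
\begin{align}\label{eq:fedalign}
\lambda_{k,r}=\frac{p_kI_{k,r}}{1+\sum_{l=1}^np_lI_{l,r}},
\end{align}
and gives the remaining weight $\lambda_{0,r}$ to the weighted average of the priority models. The \emph{fixed-share} variant uses instead
\begin{align}\label{eq:fixed}
\lambda_{k,r}=\frac{p_kI_{k,r}}{1+P},
\end{align}
so that the share of a rejected client goes to the priority clients.

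\subsection{Bias Analysis}

We work under the assumptions of \cite{ravi}, with the gradient bounds required along the iterates.

\begin{assumption}\label{as:1}
Every client objective is $L$-smooth and $\mu$-strongly convex.
\end{assumption}

\begin{assumption}\label{as:2}
Stochastic gradients are conditionally unbiased, with variance at most $\sigma^2$ and second moment at most $G^2$.
\end{assumption}

As in \cite{ravi}, local step $t$ has learning rate $\eta_t=2/(\mu(t+\gamma))$, where $\gamma=\max\{8L/\mu,E\}$. Mean estimation satisfies both assumptions with $L=\mu=1$, because all iterates lie in the convex hull of the data and the initial model.

\begin{defn}
The \emph{warm-start bias} is at least $B$ if
$\Pr[\liminf_{r\to\infty}F(\w_r)-F^*\ge B]\to1$ as $r_0\to\infty$.
It is at most $B$ if, for every $B'>B$,
$\Pr[\sup_{r\ge r_0}F(\w_r)-F^*\ge B']\to0$ as $r_0\to\infty$.
\end{defn}

A lower bound therefore asserts permanent damage, while an upper bound excludes even temporary damage.

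\begin{theorem}\label{thm:lower} (Exponential amplification)
There is an absolute constant $c>0$ with the following property. Let $0<P\le1$, $n\ge1/(cP^2)$ and $0<\epsilon\le cP^3$. There is a mean estimation instance of dimension at most $n$, with $n$ free clients of weight $P/n$ each, on which the warm-start bias of \textnormal{FedALIGN} is at least
\[
c\min\{P^2,\ 2^{cn}\epsilon\}.
\]
The same instance works for every $E$, every initial model and every mini-batch size, including exact gradients.
\end{theorem}

\begin{theorem}\label{thm:upper} (Limits of amplification)
On every mean estimation instance with $n\ge1$ free clients, the warm-start bias of \textnormal{FedALIGN} is at most
\[
\min\Big\{\frac12\Big(\frac P{1+P}\Big)^2,\ 150\,n2^n\epsilon^{1/(n+1)}\Big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:fixed} (Fixed shares)
Under Assumptions~\ref{as:1} and~\ref{as:2}, the warm-start bias of the fixed-share variant is at most $2\epsilon P/(1+P)$.
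\end{theorem}

\textbf{Consequence for $\rho_T$.} Fix $P$ and let $n$ be a large multiple of $\log(1/\epsilon)$. By Theorem~\ref{thm:lower} and Fatou's lemma, the expected excess loss has limit inferior at least $cP^2/2$ after every sufficiently long warm-up. So $\rho_T$ in \eqref{eq:source} cannot be replaced by any function of $(\epsilon,L,\mu,\sigma,G,E,P)$ that vanishes as $\epsilon\to0$. The first term in Theorem~\ref{thm:upper} shows that the order $P^2$ is exact. That term is the excess loss of FedAvg on all clients when the free clients share one mean of unit norm.

\textbf{Number of free clients.} For fixed $P$, the least number of free clients that can produce bias $cP^2$ lies between $\Omega(\sqrt{\log(1/\epsilon)})$ and $O(\log(1/\epsilon))$. Equivalently, to guarantee a smaller constant bias on all instances, a threshold $2^{-\Omega(n)}$ is necessary within the range of Theorem~\ref{thm:lower}, and a threshold $2^{-O(n^2)}$ is sufficient.

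\textbf{Role of the denominator.} The rules \eqref{eq:fedalign} and \eqref{eq:fixed} coincide for $n=1$, and for $P\le1$ they differ by a factor of at most two on any admitted set. Nevertheless, for fixed $P$, their worst-case biases over all $n$ are $\Theta(1)$ and $O(\epsilon)$.

\section{The Hard Instance}\label{sec:instance}

The instance consists of an oscillator followed by $J$ stages. The oscillator uses the changing denominator in \eqref{eq:fedalign} to sustain a motion whose amplitude is proportional to $\sqrt\epsilon$. Each stage turns the oscillation of the previous stage into an oscillation at twice the scale.

A stage has a height $z$ and a flag $y$. Its clients have thin admission regions, arranged in pairs like the rungs of a ladder. One client is too weak to hold $z$ against the pull of the priority client, but a pair is strong enough. The previous stage rocks two such ladders in opposite directions, and $z$ is handed upward from one to the other. Near the top, a trigger client raises the flag. This separates the two admission regions of every pair, and $z$ falls. The flag then drops and the cycle repeats. The last stage has a latch in place of the trigger and never falls.

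\textbf{Blocks.} Let $p$ be a multiple of $P/n$ and let $g$ be an affine function. The \emph{block} $(p,g)$ consists of $pn/P$ identical free clients with loss gap $-g/p$. Their mean is $\nabla g/p$, and they are admitted when $|g(\w)|<p\epsilon$. The block is realizable if $\|\nabla g\|\le p$ and $|g(0)|\le p$.

\textbf{Parameters.} Put
\[
\Delta=10^{-7},\qquad s=16\Delta,\qquad K=4(8/\Delta+1)+10^4 .
\]
Choose multiples $q$ and $\pi$ of $P/n$ with $q/P$ and $\pi/q$ in $[10^{-4},2\cdot10^{-4}]$. Define
\[
R_0^2=\frac{\pi q^2\epsilon}{100},\qquad R_j=2^jR_0 .
\]
Let $J$ be the largest integer such that $KJP/n\le\pi/2$ and $10KR_J\le\pi/2$. For $1\le j\le J$, let $m_j$ be the least multiple of $P/n$ that is at least $5R_j$, and put
\[
\omega_j=\frac{m_j\epsilon}{2R_j^2},\qquad Q_j^2=2500\,m_j\epsilon=5000\,\omega_jR_j^2 .
\]
Write $\w=(X_1,X_2,Y_1,Z_1,\dots,Y_J,Z_J)$, and introduce the normalized coordinates
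\[
u=\frac{X_1+2X_2}{R_0},\qquad v=\frac{X_2}{R_0}-\frac2q,\qquad
y_j=\frac{Y_j}{Q_j},\qquad z_j=\frac{Z_j}{R_j},\qquad z_0:=u .
\]

\textbf{Clients.} The blocks are listed below. There is one rung for each $1\le j\le J$, each $\alpha,\beta\in\{-1,1\}$ and each integer $i$ with $-1\le i\Delta\le7$. All remaining free clients have $h_k\equiv1$ and are never admitted.

\begin{center}
\begin{tabular}{lll}
\toprule
Block & Weight $p$ & Function $g$\\
\midrule
offset & $\pi$ & $R_0\big(-(2+4/q)X_1+(1/2+2/q)X_2\big)$\\
switch & $\pi$ & $R_0^2v-\pi\epsilon$\\
ballast & $q$ & $sR_0^2u-q\epsilon$\\
rung $(j,i,\alpha,\beta)$ & $m_j$ & $4R_j^2(z_j+\alpha sz_{j-1}+\beta\omega_jy_j-i\Delta)$\\
trigger $j$, for $1\le j<J$ & $10^4m_j$ & $Q_j^2(z_j+y_j-10)$\\
latch & $2m_J$ & $8R_J^2(z_J-5)$\\
\bottomrule
\end{tabular}
\end{center}
A rung is admitted when the expression in its parentheses has absolute value less than $\omega_j/2$. Trigger $j$ is admitted when $6<z_j+y_j<14$, and the latch when $|z_J-5|<\omega_J/2$.

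\section{Concluding Remarks}

We showed that an arbitrarily long warm-up and a strict loss threshold do not control the bias of FedALIGN. Logarithmically many free clients suffice to reach the largest possible order of bias, and fixing the denominator of the aggregation rule removes the effect.

The lower bound is a worst-case statement about the non-vanishing error term. The instance depends on $\epsilon$, the constant $c$ is very small, and the proof provides the escape only over a very long horizon. It does not contradict the empirical gains reported in \cite{ravi}. We leave open the gap between $\sqrt{\log(1/\epsilon)}$ and $\log(1/\epsilon)$ clients, and whether a constant bias is possible in a fixed dimension.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Definitions and preliminaries}

This subsection applies to both aggregation rules under Assumptions~\ref{as:1} and~\ref{as:2}. Let $\bar\eta_r$ be the sum of the $E$ learning rates in round $r$, and define $\boldsymbol\xi_r$ by
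\begin{align}\label{eq:run}
\w_{r+1}=\w_r-\bar\eta_r\sum_{k=0}^n\lambda_{k,r}\nabla F_k(\w_r)+\boldsymbol\xi_r .
\end{align}
A realization $(\w_r)_{r\ge r_0}$ is a \emph{$\kappa$-run} if
\[
\|\w_{r_0}-\w^*\|\le\kappa,\qquad \sup_{r\ge r_0}\bar\eta_r\le\kappa,\qquad
\sup_{r\ge r_0}\Big\|\sum_{i=r_0}^r\boldsymbol\xi_i\Big\|\le\kappa .
\]

\begin{lemma}\label{lem:run} (Long warm-ups)
For each $\kappa>0$, the probability of a $\kappa$-run tends to one as $r_0\to\infty$.
\end{lemma}
\begin{proof}
The warm-up is FedAvg on the priority clients. Under our assumptions and learning rates, \cite[Theorem 1]{li} gives $\mathbb E F(\w_{r_0})-F^*=O(1/r_0)$. Hence $\w_{r_0}\to\w^*$ in probability. Also $\bar\eta_r\to0$.

The error $\boldsymbol\xi_r$ has two parts. The first is the weighted gradient noise. The weights are fixed at the start of each round, so its partial sums form a martingale with second moment at most $\sigma^2\sum_{t\ge r_0E}\eta_t^2$. The second part comes from evaluating gradients at the local iterates instead of $\w_r$. A local iterate has expected distance at most $EG\eta_{rE}$ from $\w_r$, so by smoothness this part has expected norm $O(\eta_{rE}^2)$. Since $\sum_t\eta_t^2<\infty$, the inequalities of Doob and Markov finish the proof.
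\end{proof}

Everything that follows is deterministic. A \emph{trajectory} is a locally Lipschitz curve that satisfies
\begin{align}\label{eq:traj}
\dot\w=-\sum_{k=0}^n\lambda_k(t)\nabla F_k(\w).
\end{align}
Here the weights are given by the aggregation rule, with $I_{k,r}$ replaced by a measurable $\theta_k(t)\in[0,1]$. We require $\theta_k=1$ where $|h_k(\w)|<\epsilon$ and $\theta_k=0$ where $|h_k(\w)|>\epsilon$. Statements about derivatives and weights hold almost everywhere. Trajectories need not be unique, and our arguments cover all of them.

We view a run as a step function $\w(t)$, $t\ge0$, that starts at $\w_{r_0}$ and stays at $\w_r$ for time $\bar\eta_r$.

\begin{lemma}\label{lem:limit} (Limits of runs)
Let $\w^m$ be $\kappa_m$-runs with $\kappa_m\to0$, and let $t_m\ge0$ be times at which $\w^m(t_m)$ is bounded. A subsequence of $\w^m(t_m+\cdot)$ converges locally uniformly to a trajectory.
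\end{lemma}
\begin{proof}
Shift time by $t_m$. The gradients grow at most linearly, so \eqref{eq:run} and Gronwall's inequality bound the runs on bounded intervals. Uniformly on such intervals,
\[
\w^m(t)=\w^m(0)-\int_0^t\sum_k\lambda^m_k\nabla F_k(\w^m)\,dt'+o(1).
\]
By the Arzel\`a--Ascoli theorem and weak compactness, along a subsequence $\w^m\to\w$ locally uniformly and $\lambda^m\to\lambda$ weakly in $L^2_{\rm loc}$. The limit satisfies \eqref{eq:traj}, and $\lambda$ lies in the simplex.

Both rules have the form $\lambda_k=p_kI_k\nu$, with $\nu=\lambda_0$ or $\nu=1/(1+P)$. The linear constraints $0\le\lambda_k\le p_k\nu$ and $\nu\ge1/(1+P)$ pass to the limit. Near a time at which $|h_k(\w)|<\epsilon$, we have $\lambda^m_k=p_k\nu^m$ for all large $m$. Near a time at which $|h_k(\w)|>\epsilon$, we have $\lambda_k^m=0$. These identities also pass to the limit, so $\theta_k=\lambda_k/(p_k\nu)$ is as required.
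\end{proof}

\subsection{Escape from the optimum}

We first check that the instance of Section~\ref{sec:instance} is well defined when $c$ is small enough. The weights $q$ and $\pi$ exist because $n\ge1/c$. We have $\pi\ge10^{-8}P\ge\epsilon$, $R_0^2\ge10^{-18}P^3\epsilon$ and $J\ge1$. Moreover,
\begin{align}\label{eq:omega}
\omega_j\le\frac{P\epsilon}{2nR_0^2}+\frac{5\epsilon}{2R_0}
\le\frac{10^{18}}{nP^2}+3\cdot10^9\sqrt{\epsilon/P^3}\le\frac\Delta{20}.
\end{align}
The rungs, triggers and latch have total weight at most
\begin{align}\label{eq:weight}
K\sum_{j=1}^Jm_j\le K(JP/n+10R_J)\le\pi .
\end{align}
All blocks together thus weigh at most $q+3\pi<P$. The dimension is $2J+2\le n$.

Every block is realizable. For the offset, switch and ballast, $\|\nabla g\|\le6R_0/q\le\pi$ and $|g(0)|\le2p\epsilon$. For a rung,
\[
\|\nabla g\|\le4R_j\big(1+5s+\sqrt{\omega_j/5000}\big)\le5R_j\le m_j,\qquad |g(0)|\le28R_j^2\le m_j .
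\]
For a trigger, $\|\nabla g\|\le2R_j$ and $|g(0)|=2.5p\epsilon$. For the latch, $\|\nabla g\|=8R_J\le2m_J$ and $|g(0)|=40R_J^2\le2m_J$.

\begin{lemma}\label{lem:escape} (Escape)
On this instance, every \textnormal{FedALIGN} trajectory with $\w(0)=0$ reaches $z_J\ge6.5$.
\end{lemma}

The lemma is proved in the next subsection. We now deduce the theorem from it.

\textbf{Reaching the latch.} If $\kappa$ is small enough, every $\kappa$-run reaches $z_J\ge6$. Otherwise Lemma~\ref{lem:limit}, with $t_m=0$, would give a trajectory from the origin on which $z_J\le6$ at all times.

\textbf{Staying above the latch.} Write $z^{(r)}$ for the value of $z_J$ in round $r$. By \eqref{eq:run},
\[
z^{(r+1)}=z^{(r)}+\bar\eta_r(b_r-z^{(r)})+\xi'_r,
\]
where $R_Jb_r$ is the $Z_J$ coordinate of $\sum_{k\ge1}\lambda_{k,r}\cc_k$. Any sum of consecutive $\xi'_r$ has absolute value at most $2\kappa/R_J$. Every mean has a nonnegative $Z_J$ coordinate, so $b_r\ge0$. When the latch is admitted, $b_r\ge8/(1+q+3\pi)>7$.

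Suppose that the run has reached $6$, and that $r'$ is the first later round with $z^{(r')}\le5-\omega_J/2$. Let $r<r'$ be the last round with $z^{(r)}\ge5$. In all rounds strictly between them the latch is admitted and the drift is positive. Therefore
\[
z^{(r')}\ge5(1-\kappa)-2\kappa/R_J,
\]
which is a contradiction for small $\kappa$. Hence $z_J>4$ from some round on. By Lemma~\ref{lem:run}, the warm-start bias is at least $8R_J^2$.

\textbf{Size of the bias.} By the maximality of $J$, either $R_J\ge\pi/(40K)$, or $J+1\ge c'n$ with $c'=1/(2\cdot10^8K)$. In the first case $8R_J^2\ge cP^2$. In the second case, since $P^2\ge1/n$,
\[
8R_J^2\ge10^{-18}\,4^{c'n}n^{-3/2}\epsilon\ge c\,2^{cn}\epsilon
\]
for small enough $c$. This proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}

Fix a trajectory from the origin. For each block, let $\theta$ be the average of $\theta_k$ over its clients, and put $a=1+\sum p\theta\in[1,2]$. Equation \eqref{eq:traj} reads $\dot\w=a^{-1}(-a\w+\sum\theta\nabla g)$. After a bi-Lipschitz change of time it becomes
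\begin{align}\label{eq:force}
\dot\w=-a\w+\sum_{\text{blocks}}\theta\,\nabla g .
\end{align}
Let $\Theta_j$ be the sum of $\theta$ over the rungs of stage $j$. Let $\vartheta_j$ be the value of $\theta$ for trigger $j$, with $\vartheta_J=0$. Put $\delta=0.01$. Below, the sign of a coordinate that equals zero denotes some value in $[-1,1]$.

\begin{lemma}\label{lem:eq} (Equations of motion)
The trajectory satisfies
\begin{align}
\dot u&=-au+\sgn v+e_u, & \dot v&=-av-\sgn u+\tfrac12\sgn v+e_v,\label{eq:uv}\\
\dot z_j&=-z_j+4\Theta_j+8\theta_{\rm latch}\mathbf 1\{j=J\}+e_{z_j}, & \dot y_j&=-y_j+\vartheta_j+e_{y_j},\label{eq:zy}
\end{align}
where each error term has absolute value at most $\delta$. At all times
\[
|u|\le2,\qquad |v|\le3/q,\qquad -\delta\le z_j\le8,\qquad -\delta\le y_j\le1+\delta\qquad(1\le j\le J).
\]
Also $|\dot z_j|\le20$ for $0\le j<J$.
\end{lemma}
\begin{proof}
The trajectory starts in the interior of the box defined by $|u|\le2$, $|v|\le3/q$, $|z_j|\le8$ and $|y_j|\le2$. We first derive the equations inside this box.

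There $|X_1|\le11R_0/q$ and $|X_2|\le5R_0/q$. The offset has $|g|\le70R_0^2/q^2<\pi\epsilon$, so it is always admitted. The upper edges of the admission regions of the switch, ballast and triggers lie outside the box. In particular, $2\theta_{\rm switch}-1=\sgn v$ and $2\theta_{\rm ballast}-1=\sgn u$. By \eqref{eq:omega}, a rung with $\theta>0$ satisfies
\begin{align}\label{eq:near}
|z_j+\alpha sz_{j-1}-i\Delta|\le5\omega_j/2\le\Delta/8 .
\end{align}
This determines $i$ from $\alpha$, so at most four rungs of a stage have $\theta>0$. By \eqref{eq:weight}, $a=1+q\theta_{\rm ballast}+a'$ with $0\le a'\le3\pi$. Thus $a-1\le3\cdot10^{-4}$.

Take the inner product of \eqref{eq:force} with the gradient of each normalized coordinate. For $u$ and $v$ this gives
\[
\dot u=-au-1+2\theta_{\rm switch}+e_u,\qquad
\dot v=-a(v+2/q)+(1/2+2/q)+\theta_{\rm switch}+e'_v .
\]
The errors come from the ballast and the rungs of stage one, and satisfy $|e_u|\le5s+4\cdot80s$ and $|e_v'|\le2s+4\cdot32s$. Substituting $2a/q=2/q+2\theta_{\rm ballast}+2a'/q$, where $2a'/q\le0.0012$, yields \eqref{eq:uv}.

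The error $e_{z_j}$ collects $(1-a)z_j$, trigger $j$ and the rungs of stage $j+1$. These contribute at most $0.0024$, $5000\omega_j$ and $4\cdot16s$. The error $e_{y_j}$ collects $(1-a)y_j$ and the rungs of stage $j$. These contribute at most $0.0006$ and $4\cdot4R_j^2\omega_j/Q_j^2=0.0032$. This proves \eqref{eq:zy}.

The equations imply $z_j\ge-\delta$ and $-\delta\le y_j\le1+\delta$. When $z_j\ge7.5$, no rung of stage $j$ and no latch acts on $z_j$, so it decreases. Both $|u|$ and $|v|$ decrease near their bounds. The trajectory therefore never reaches the boundary of the box. The speed bound follows from $\Theta_j\le4$.
\end{proof}

Call a function \emph{$T$-active} if its maximum and minimum differ by at least $1/4$ on every time interval of length $T$.

\begin{lemma}\label{lem:osc} (Oscillator)
The function $z_0=u$ is $(24/q)$-active.
\end{lemma}
\begin{proof}
Let $N=|u|+|v|$, so that $N(0)=2/q$. A Lipschitz function has zero derivative almost everywhere on its zero set. By \eqref{eq:uv}, $\dot u\ne0$ when $u=0\ne v$, and $\dot v\ne0$ when $v=0\ne u$. So while $N>0$, both coordinates are nonzero almost everywhere. The cross terms in $\dot N$ then cancel, and
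\[
\dot N\ge-aN+\tfrac12-2\delta .
\]
It follows that $N\ge0.4$ at all times.

Suppose that $v\le0$ on an interval. There $\dot u\le-0.48$ whenever $u\ge-1/2$, so $u\le-1/2$ after six time units. From then on $\dot v\ge0.4$. Since $v\ge-3/q$, the interval is shorter than $8/q$. The case $v\ge0$ is symmetric.

Every interval of length $24/q$ therefore contains times $t_1<t_2<t_3$ at which $v$ is negative, positive and negative. At the first zero of $v$ after $t_1$ we have $|u|\ge0.4$. If $u$ were positive there, $v$ would be strictly decreasing nearby, although it is negative just before. So $u\le-0.4$ there. In the same way, $u\ge0.4$ at the first zero after $t_2$.
\end{proof}

For the next two lemmas, fix a stage $j$, write $x=z_{j-1}$, and drop the index $j$ elsewhere. Assume that $x$ is $T$-active with $T\ge1$. Recall that $|x|\le8$ and $|\dot x|\le20$. Put $M=7/\Delta$.

\begin{lemma}\label{lem:ladder} (Ladder)
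Let $t\le t'$.
\begin{enumerate}
\item[(a)] If $y<1/2$ on $(t,t')$, then $z(t')\ge\min\{z(t),6.5\}-\Delta$. If also $t'-t=MT$, then $z\ge6.5$ at some time in $[t,t']$.
\item[(b)] If $j<J$ and $y>1/2$ on $(t,t')$, then $z(t')\le\max\{z(t),4.5\}+\Delta$. If also $t'-t=MT$, then $z\le4.5$ at some time in $[t,t']$.
\item[(c)] If $j<J$ and $t'-t\le2$, then $z(t')\le\max\{z(t),1\}+6400\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $\zeta_\alpha=z+\alpha sx$, and note that $\zeta_\alpha>-1$. Suppose that $\zeta_\alpha=i\Delta\in[-1,7]$ at some time in $(t,t')$. Since $|y|<1/2$, both rungs $(j,i,\alpha,\pm1)$ are admitted near that time, and
\[
\dot\zeta_\alpha\ge-7.1+8-\delta-20s>0 .
\]
So $\zeta_\alpha$ cannot cross any of these levels downward. For $t\le t_1\le t_2\le t'$, using continuity at the endpoints, we get
\begin{align}\label{eq:ratchet}
\zeta_\alpha(t_2)\ge\min\{\zeta_\alpha(t_1),7\}-\Delta .
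\end{align}
If $z(t_1)\le6.9$, then $\zeta_{\pm1}(t_1)\le7$, and the better choice of $\alpha$ in \eqref{eq:ratchet} gives
\begin{align}\label{eq:gain}
z(t_2)-z(t_1)\ge s|x(t_2)-x(t_1)|-\Delta .
\end{align}
If $z(t_1)>6.9$, then \eqref{eq:ratchet} gives $z(t_2)>6.5$. The first claim follows.

Now suppose that $z<6.5$ throughout $[t,t+MT]$. Each subinterval of length $T$ contains two times at which $x$ differs by at least $1/4$. Apply \eqref{eq:gain} to the three resulting pieces. The net gain in $z$ is at least $s/4-3\Delta=\Delta$. Over $M$ subintervals it is at least $7$, which contradicts $-\delta\le z<6.5$.

(b) When $y>1/2$, the two rungs $(j,i,\alpha,\pm1)$ cannot both have $\theta>0$. Thus $\Theta>1$ requires \eqref{eq:near} for both values of $\alpha$. Adding and subtracting the two conditions shows that $z$ and $sx$ then both lie in
\[
\Lambda:=(\Delta/2)\Z+[-\Delta/8,\Delta/8].
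\]
Consequently $\dot z\le-1/4$ whenever $z\ge4.4$ and at least one of $z$ and $sx$ is outside $\Lambda$. So $z$ cannot cross upward any level above $4.5$ that is outside $\Lambda$. This proves the first claim.

Suppose that $z>4.5$ throughout $[t,t+MT]$. In each subinterval of length $T$, the value $sx$ sweeps a range of length at least $4\Delta$. It therefore traverses a gap of $\Lambda$, which has length $\Delta/4$. The traversal takes time at least $\Delta/(80s)=1/1280$, during which $z$ falls by at least $1/5120>3\Delta$. Before and after the traversal, $z$ gains at most $\Delta$ each. Over $M$ subintervals $z$ falls by at least $7$, which contradicts $4.5<z\le8$.

(c) In an interval of length $1/3200$ that starts at $t_1$, the value $sx$ moves by at most $\Delta/10$. By \eqref{eq:near}, $\Theta>0$ is then possible only if $z$ is within $\Delta/8+\Delta/10$ of $\Delta\Z\pm sx(t_1)$. This closed set covers at most nine tenths of any interval of length $\Delta$. Hence some level outside it lies above $\max\{z(t_1),1\}$ by less than $\Delta$. Near that level $\dot z<0$, so $z$ does not cross it. Apply this to at most $6400$ consecutive intervals.
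\end{proof}

\begin{lemma}\label{lem:cycle} (One stage)
If $j<J$, then $z$ is $5MT$-active.
\end{lemma}
\begin{proof}
We have $\dot y\ge0.99-y$ when $z+y>6$, and $\dot y\le0.01-y$ when $z+y<6$. Let $t_0$ be any time with $y(t_0)\le0.1$, such as $t_0=0$. We follow one cycle.

\emph{Climb.} The flag $y$ reaches $1/2$ by time $t_0+MT+1$. Otherwise Lemma~\ref{lem:ladder}(a) would give $z\ge6.5-\Delta$ during the last time unit, and $y$ would rise to at least $0.99-e^{-1}>1/2$. Let $t_1$ be the first time after $t_0$ with $y=1/2$. At the last time in $[t_0,t_1]$ with $y=0.1$ we must have $z+y\ge6$, since otherwise $y$ would be decreasing there. So $z\ge5.9$ at that time, and Lemma~\ref{lem:ladder}(a) gives
\[
z(t_1)\ge5.89 .
\]

\emph{Overshoot.} Since $\dot z\ge-9$, we have $z\ge5.53$ on $[t_1,t_1+0.04]$. On this interval $z+y>6$ whenever $y\ge0.48$. Hence $y$ increases strictly and reaches $0.51$ at a time $t_2\le t_1+0.04$.

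\emph{Fall.} The flag returns to $1/2$ by time $t_2+MT+1$. Otherwise Lemma~\ref{lem:ladder}(b) would give $z+y\le5.52$ during the last time unit, and $y$ would drop to at most $0.01+e^{-1}<1/2$. Let $t_3$ be the first time after $t_2$ with $y=1/2$. At the last time in $[t_2,t_3]$ with $y=0.51$ we must have $z+y\le6$, since otherwise $y$ would be increasing there. So $z\le5.49$ at that time, and Lemma~\ref{lem:ladder}(b) gives
\[
z(t_3)\le5.49+\Delta .
\]

\emph{Reset.} By Lemma~\ref{lem:ladder}(c), $z<5.491$ on $[t_3,t_3+2]$. On this interval $z+y<6$ whenever $y\le0.509$. Hence $y$ never exceeds $1/2$ there, and
\[
y(t_3+2)\le0.01+0.49e^{-2}<0.1 .
\]

A new cycle thus starts at $t_3+2$. Each cycle lasts between $2$ and $2MT+5$ time units and has $z(t_1)-z(t_3)>1/4$. Every interval of length $5MT$ contains a complete cycle.
\end{proof}

By Lemmas~\ref{lem:osc} and~\ref{lem:cycle} and induction, $z_{J-1}$ is $T$-active with $T=(5M)^{J-1}\cdot24/q$. Stage $J$ has no trigger, so $|y_J|\le\delta$ at all times. Lemma~\ref{lem:ladder}(a) now shows that $z_J$ reaches $6.5$ by time $MT$. This proves Lemma~\ref{lem:escape}. \qed

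\section{Proofs of the Upper Bounds}

\subsection{First passages}

By Lemma~\ref{lem:run}, it suffices to bound all $\kappa$-runs for some $\kappa>0$. The next lemma reduces this to a statement about trajectories.

\begin{lemma}\label{lem:passage} (First passage)
Let $\Phi$ be continuous with bounded sublevel sets, and let $b>\Phi(\w^*)$. Suppose that for every $\kappa>0$ some $\kappa$-run reaches $\Phi\ge b$. Then there is a trajectory on an interval $[0,\tau]$, with $0<\tau\le1$, along which $\Phi\le b$ and $\Phi(\w(\tau))=b$. Moreover, $\tau=1$ or $\w(0)=\w^*$.
\end{lemma}
\begin{proof}
Take such runs with $\kappa_m\to0$. Let $t'_m$ be the first time at which $\Phi\ge b$, which is positive for large $m$. Apply Lemma~\ref{lem:limit} with $t_m=\max\{0,t'_m-1\}$, along a subsequence on which $t'_m-t_m\to\tau$. If $\tau<1$, then $t_m=0$ for large $m$, so $\w(0)=\w^*$ and hence $\tau>0$. The remaining claims follow from uniform convergence.
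\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

For mean estimation, trajectories satisfy $\dot\w=\sum_{k\ge1}\lambda_k\cc_k-\w$, and the sum has norm at most $P/(1+P)$. So $\|\w\|$ decreases strictly whenever it exceeds $P/(1+P)$. Lemma~\ref{lem:passage} with $\Phi=\|\cdot\|$ gives the first bound.

For the second bound, put $f=\frac12\|\w\|^2$ and $H=20n\epsilon^{1/(n+1)}$. It is enough to bound the bias by $5H(2^n+1)$. By the first bound, we may assume that this number is at most $1/2$. For $S\subseteq\{1,\dots,n\}$, let
\[
\phi_S=\min_{\w}\max_{k\in S\cup\{0\}}\big(F_k(\w)-F^*\big).
\]
Divide $[0,5H(2^n+1)]$ into $2^n+1$ equal intervals. One of them has no $\phi_S$ in its interior. Let $\mathcal I=[b-H,b]$ be its middle fifth. Then $\mathcal I$ is at distance at least $2H$ from every $\phi_S$, including $\phi_\emptyset=0$.

Consider a trajectory on $[t,t']$, with $\tau=t'-t\le1$, along which $f\in\mathcal I$. On it $\|\w\|\le1$, so $|\dot h_k|\le2$. We say that it \emph{uses only $S$} if $\lambda_k=0$ for all free clients $k\notin S$.

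\textbf{Matching endpoints.} Suppose that the trajectory uses only $S$, and that $|h_k|\le\ell\le H$ at both endpoints for all $k\in S$. We claim that
\begin{align}\label{eq:tight}
f(t')-f(t)\le2\ell-H\tau/2 .
\end{align}
Integrating the equation of motion gives $\w(t')-\w(t)=\chi(\bar\cc-\w(t))$. Here $\chi=1-e^{-\tau}\in[\tau/2,1]$ and $\bar\cc=\sum_{k\in S}\bar\lambda_k\cc_k$, with $\bar\lambda_k\ge0$ and $\sum\bar\lambda_k\le1$. Therefore
\[
f(t')-f(t)=\langle\bar\cc,\w(t')-\w(t)\rangle-(\chi-\chi^2/2)\|\bar\cc-\w(t)\|^2
\le2\ell-\tfrac\chi2\|\bar\cc-\w(t)\|^2 .
\]
We have $\phi_S\le f(t)+H$, so the choice of $\mathcal I$ forces $\phi_S\le f(t)-2H$. The function $f+\sum\bar\lambda_kh_k$ has identity Hessian and minimizer $\bar\cc$. Its minimum is at most $\phi_S$, and its value at $\w(t)$ is at least $f(t)-H$. Thus $\frac12\|\bar\cc-\w(t)\|^2\ge H$, and \eqref{eq:tight} follows.

\textbf{Induction on the number of clients.} For $0\le j\le n$, let
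\[
A_j=(20n/H)^j\epsilon,\qquad \nu_j=\frac H2-\frac{jH}{4n}.
\]
Note that $A_n=H/(20n)$ and $\nu_n=H/4$. We claim that if the trajectory uses only a set $S$ of size $j$, then
\begin{align}\label{eq:ind}
f(t')-f(t)\le A_j-\nu_j(t'-t).
\end{align}
For $j=0$ this follows from \eqref{eq:tight} with $\ell=0$. For $j\ge1$, put $\tau_j=4nA_{j-1}/H$ and $\ell_j=\epsilon+2\tau_j$. Then
\[
2A_{j-1}+2\ell_j\le(4+16n/H)A_{j-1}\le A_j\le H .
\]
Call a time \emph{matching} if $|h_k|\le\ell_j$ for all $k\in S$. After a time that is not matching, some client in $S$ has $|h_k|>\epsilon$ for the next $\tau_j$ time units, so the claim for $j-1$ applies there.

Take an interval with no matching time and cut it into pieces of length $\tau_j$ and one shorter piece. On a full piece, $f$ changes by at most $A_{j-1}-\nu_{j-1}\tau_j=-\nu_j\tau_j$. On the whole interval, $f$ therefore changes by at most $A_{j-1}$ minus $\nu_j$ times its length. By continuity this remains true if the endpoints are matching.

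If $[t,t']$ has no matching time, this proves \eqref{eq:ind}. Otherwise, apply it before the first and after the last matching time, and apply \eqref{eq:tight} between them. The total change is at most $2A_{j-1}+2\ell_j-\nu_j(t'-t)$, which again proves \eqref{eq:ind}.

\textbf{Conclusion.} Suppose that Lemma~\ref{lem:passage}, with $\Phi=f$, produces a trajectory ending at $f=b$. If it ever has $f\le b-H$, then its final stretch inside $\mathcal I$ gains $H>A_n$, which contradicts \eqref{eq:ind}. Otherwise it stays in $\mathcal I$, so it does not start at $\w^*$ and has length one. Then \eqref{eq:ind} gives $f(0)\ge b+H/4-A_n>b$, again a contradiction. Hence all $\kappa$-runs with small $\kappa$ keep $f<b\le5H(2^n+1)$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $[x]_\epsilon$ denote the projection of $x$ onto $[-\epsilon,\epsilon]$, and define
\[
\Phi(\w)=F(\w)+\sum_{k=1}^n\frac{p_k}{1+P}\,[h_k(\w)]_\epsilon .
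\]
Then $|\Phi-F|\le\epsilon P/(1+P)$. Along a fixed-share trajectory, $\dot h_k=0$ almost everywhere on the set where $|h_k|=\epsilon$. Hence $\frac d{dt}[h_k]_\epsilon=\theta_k\dot h_k$, and
\begin{align}\label{eq:lyap}
\frac d{dt}\Phi(\w)=\Big\langle\nabla F+\sum_{k=1}^n\lambda_k\nabla h_k,\ \dot\w\Big\rangle=-\|\dot\w\|^2 .
\end{align}

Call $\w$ a rest point if the constant curve at $\w$ is a trajectory. We claim that $\Phi$ takes finitely many values on rest points. Let $\w$ and $\w'$ be rest points at which each $h_k-\epsilon$ and each $h_k+\epsilon$ has the same sign, counting zero as a sign. Let $\lambda$ be admissible weights with $\sum_{k=0}^n\lambda_k\nabla F_k(\w)=0$. A client with $|h_k|\ge\epsilon$ contributes nothing to $\Phi(\w')-\Phi(\w)$, and it has $\lambda_k(h_k(\w')-h_k(\w))=0$. Every other free client has $\lambda_k=p_k/(1+P)$. Thus
\[
\Phi(\w')-\Phi(\w)=\sum_{k=0}^n\lambda_k\big(F_k(\w')-F_k(\w)\big)\ge0
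\]
by convexity. By symmetry the two values are equal. There are finitely many sign patterns, so the claim follows.

Choose any $b>\Phi(\w^*)$ that is not one of these values. By \eqref{eq:lyap}, a trajectory as in Lemma~\ref{lem:passage} would be constant, and would give a rest point with value $b$. Hence all $\kappa$-runs with small $\kappa$ keep $\Phi<b$, and along them
\[
F(\w_r)-F^*\le b-\Phi(\w^*)+\frac{2\epsilon P}{1+P}.
\]
Since $b$ can be taken arbitrarily close to $\Phi(\w^*)$, Lemma~\ref{lem:run} completes the proof. \qed

\end{document}
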